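# How far a better embedding can take the nearest neighbor algorithm on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an $n$-node path with $k$ cut edges, the 1-nearest neighbor algorithm makes at most $k\log m+O(k)$ mistakes, where $m=n/k$. We show that no embedding extends this bound to all graphs. Whenever $m$ exceeds an absolute constant, there is an $n$-node tree on which the algorithm, in every fixed metric with fixed tie-breaking, can be forced to make $k(\log m+\log\log m-O(\log\log\log m))$ mistakes with two labels. The first two terms are exact. They are attained on every connected graph, for every label set, by a depth-first spine with unequal edge lengths.

*Key words:* On-line learning, prediction on graphs, nearest neighbor, lower bounds

## 1. Introduction

We study the following prediction problem. A connected graph $G=(V,E)$ on $n$ nodes carries a hidden labelling $\mathbf u:V\to L$. Nature queries nodes one at a time. The algorithm guesses the label of each query and is then told the answer. Its mistakes are compared with the number $k$ of *cut edges*, those whose ends have different labels. Throughout, $k\ge1$, $m=n/k$, and logarithms are to base 2.

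Herbster, Lever, and Pontil [8] list the nodes in depth-first order along a path, the *spine*, and run the 1-nearest neighbor (1-NN) algorithm there. Fakcharoenphol and Kijsirikul [7] prove that on a path 1-NN makes at most $k\log m+2k+1$ mistakes, whatever the label set. Passing to the spine can double the cut, so the bound for general graphs is

$$2k\log m+O(k).$$

The bound for paths is optimal up to $O(k)$, by binary search. A substantial improvement must therefore come from the embedding. One could use a different path, unequal edge lengths, or any metric at all.

In this note we determine how much can be gained in this way. For large $m$, on the worst $n$-node connected graph and in the best metric for that graph, the worst-case number of mistakes of 1-NN is

$$k\bigl(\log m+\log\log m\pm O(\log\log\log m)\bigr).$$

Here the metric, together with an order on pairs of nodes that resolves ties, is fixed before Nature chooses the labelling and the queries.

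The lower bound is the main result. It uses two labels and covers all metrics, even those tuned to $k$. The upper bound uses the usual spine with new edge lengths, which depend on neither $k$ nor $L$. So the factor 2 in [7, 8] can be removed without changing the prediction rule, but a $k\log\log m$ term necessarily appears. This term is specific to the nearest neighbor rule, since the Halving algorithm avoids it on the same instances.

Section 2 proves the upper bound and Section 3 the lower bound.

### 1.1. Other related work

Cesa-Bianchi, Gentile, and Vitale [3] determine the optimal number of mistakes on any tree with binary labels up to a constant factor, and Vitale *et al.* [10] treat weighted trees. The algorithm of [4] runs 1-NN on a spine whose lengths come from the edge weights of the input. Herbster and Robinson [9] use a balanced binary hierarchy over the spine to track changing labellings. Dasgupta and So [6] study the consistency of online 1-NN in a given metric space.

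The closest lower bounds that we know are those of Ágoston *et al.* [1] on indegrees in ordered nearest neighbor graphs. In our terms they concern a star with $n$ leaves and one cut edge. They give $\lceil\log n\rceil$ mistakes for embeddings in the line and $\Omega(\sqrt{\log n/\log\log n})$ for arbitrary metrics. We borrow two things from that paper: the Cantor-like placement of points on a line, and the sum $\sum_v2^{-d(v)}$ from its Problem 1, a variant of which is our potential.

Visiting the largest subtree last and padding the intervals of subtrees are ideas from ancestry labelling; see Dahlgaard, Knudsen, and Rotbart [5].

## 2. The 1-NN algorithm on stretched spines

Given a metric $\rho$ on $V$, the 1-NN algorithm answers a query with the label of the nearest earlier query, called its *source*. A *stretched spine* places the nodes at integer points of a line, in the depth-first preorder of a spanning tree. We begin with the upper bound, which is the simpler of our two theorems.

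**Theorem 1.** *Every connected $n$-node graph has a stretched spine of length $O(n^2)$, computable in polynomial time, with the following property. For every $1\le k\le n/16$, every label set, and every labelling with at most $k$ cut edges, 1-NN makes at most*
$$k\bigl(\log m+\log\log m+3\log\log\log m+O(1)\bigr)$$
*mistakes on any query sequence.*

**Proof:** Root a spanning tree. At each internal node, call one child with a largest subtree *heavy*, and take the preorder in which the heavy child is visited last. The subtree of $v$ is an interval $I_v$ starting at $v$. Call $I_v$ *light* if $v$ is not a heavy child. Every $I_v$ is a suffix of a light interval. Two distinct light intervals are disjoint or nested, and in the nested case the smaller has less than half the size of the larger.

For $i\ge0$ let $\lambda_i=\log(i+c)+3\log\log(i+c)$. We take the constant $c$ so large that $\lambda_i\ge2$, that $i-\lambda_i$ is nondecreasing, and that $\sum_{i\ge1}(\lambda_i+2)2^{-\lambda_i}\le1/8$. Put
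$$\theta_i=2^{i-\lambda_i},\qquad \kappa_i=2^i\Bigl(\tfrac12+2\sum_{j>i}(\lambda_j+2)2^{-\lambda_j}\Bigr).$$
Then $2^{i-1}\le\kappa_i<2^i$ and $\kappa_{i-1}=\kappa_i/2+(\lambda_i+2)\theta_i$.

We cut the order recursively into intervals called *blocks*, starting from the block $V$. Each *gap* between consecutive nodes has a load, initially 1. The load of a block is the total load of the gaps inside it when it is created. Its *level* is the least $i\ge0$ for which this load is at most $\kappa_i$. Thus the blocks of level 0 are the single nodes. We maintain the invariant that all gaps inside a light interval have load 1 as long as the interval lies in an uncut block.

Let $B$ be a block of level $i\ge1$. Its load exceeds $\kappa_{i-1}\ge\theta_i$. We cut it in three steps.

1. Pick a gap of $B$ with at most half of the load strictly on each side.
2. If this gap is inside a light interval $J\subseteq B$ with $|J|\le\theta_i$, take the largest such $J$, and pick instead a gap of $B$ bordering $J$. One exists, because $J$ has load less than $\theta_i$ and so $J\ne B$.
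3. Cut $B$ at the picked gap. For each light interval $I\subseteq B$ that is cut in two, add $\theta_i$ to the load of the gap following $I$, if that gap is inside $B$.

The intervals $I$ in step 3 are nested, and by step 2 their sizes lie in $(\theta_i,2^i]$. Hence there are at most $\lambda_i+1$ of them. Each new block has load at most $\kappa_i/2+\theta_i+(\lambda_i+1)\theta_i=\kappa_{i-1}$, so its level is less than $i$. The invariant is kept, because a light interval with the gap following $I$ inside it contains $I$.

Place node $v$ at $\sum_B4^{\operatorname{level}(B)}$, summed over the blocks $B$ whose right part contains $v$. This respects the order. A block of level $i$ has diameter less than $4^{i+1}/3$, and its distance from all other nodes exceeds $2\cdot4^{i+1}/3$. The level $H$ of $V$ satisfies $2^H<4n$, so the total length is $O(n^2)$.

Repeated queries cause no mistakes. Charge each mistake after the first query to the smallest block containing both the query node and an earlier query. A block is charged at most once, namely when the second of its two parts is first queried. The source lies in the charged block, so that block carries two different labels. It is therefore *split* by a cut edge of the spanning tree, meaning that it has nodes on both sides of the edge.

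Let $j=\lceil\log m\rceil$. Fewer than $2^{H-j}\le4k$ blocks have level above $j$. We now count the blocks of level at most $j$ that are split by the edge from a node $v$ to its parent. Those containing $v$ are nested, so there are at most $j$ of them.

For the others, let $I$ be a light interval with suffix $I_v$. Let $B$ be the smallest block containing $I$, and let $i$ be its level. A split block avoiding $v$ is a proper part of $B$ and has the gap following $I$ inside it. That gap received load $\theta_i$ when $B$ was cut, so the level of the block lies in $(i-\lambda_i,i)$. These blocks are nested too. If $i\le j$, there are at most $\lambda_i\le\lambda_j$ of them. If $i>j$, the levels that we count lie in $(j-\lambda_j,j]$, which gives at most $\lambda_j+1$ blocks.

Altogether there are at most $1+4k+k(j+\lambda_j+1)$ mistakes. ∎

Unequal lengths are needed here. Put the nodes of a star on an $n$-node path in any order. Divide the path into $k$ nearly equal intervals, and give label 1 to one leaf at the middle of each. All other nodes get label 0. Query these $k$ leaves. Then, on both sides of each, query the nodes at distances $2^j-1$ for $j=\lfloor\log m\rfloor-3,\dots,1$. This forces $2k\log m-O(k)$ mistakes.

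## 3. The 1-NN algorithm in arbitrary metrics

From now on $\rho$ is any metric on $V$, with ties resolved by a fixed order on unordered pairs of nodes. This includes preferring the source of smallest index. We only compare distances and never use the triangle inequality, so we may assume that distinct pairs have distinct distances.

**Theorem 2.** *There is a constant $m_0$ such that, for all $k\ge1$ and $n\ge m_0k$, some $n$-node tree has the following property. For every such $\rho$, there are a binary labelling with $k$ cut edges and a query sequence on which 1-NN makes at least*
$$k\bigl(\log m+\log\log m-O(\log\log\log m)\bigr)$$
*mistakes.*

The idea is as follows. A metric that does well when the cut isolates one leaf must resemble a balanced binary hierarchy. If the size of a subtree has many ones in its binary expansion, the subtree splits many sets of that hierarchy. The metric can avoid this only by treating subtrees as slightly larger than they are. Our tree forces such a rounding at every height, and the losses accumulate.

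### 3.1. The tree

For a large integer $t$, let
$$s=3t,\qquad R=2^{2t},\qquad g=\lfloor R/(50t)\rfloor,\qquad r=2^s-R,\qquad b=2^s-g,$$
$$h=\Bigl\lfloor\frac{t-3\log t}{\log(2^s/b)}\Bigr\rfloor,\qquad \gamma=h\log(2^s/b),\qquad \tau=\lfloor t-5\log t\rfloor .$$
Then $2^{s-1}\le r\le b$, $h=\Theta(t^22^t)$, and $\log(rb^h)=\Theta(t^32^t)$.

Take the largest $t$ with $rb^h\le m/13$, and set
$$a=\lfloor m/(13rb^h)\rfloor,\qquad N=arb^h,\qquad D=\lfloor\log N\rfloor+\tau .$$
We have $m/26\le N\le m/13$ and $\log m=\Theta(t^32^t)$. Hence
$$D\ge\log m+\log\log m-O(\log\log\log m),$$
and it suffices to force $kD$ mistakes. When $m_0$ is large, we also have
$$D+2\tau\le g,\qquad \gamma+\log h\le2t-11,\qquad 2^{\gamma-\tau}\ge2\tau. \tag{1}$$

A *branch* is the following rooted tree with $N$ leaves. A node of height 0 has $r$ leaves as children. A node of height $j$, for $1\le j\le h$, has $b$ children of height $j-1$. The root has $a$ children of height $h$. We then replace the edge above each node of height $j$, for $0\le j\le h$, by a path of $\lceil rb^j/h\rceil$ edges.

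Take $3k$ branches and join each root to a common hub by a path of $N$ edges. A branch together with this path has at most $4N$ edges, so we have used at most $n$ nodes. Attach the remaining nodes to the hub. They are never queried.

The leaves of the branches are called *points*, and $X$ is the set of all points. A *group* is a single point, or the set of points below a node of height $j$, where $0\le j\le h$. The *stem* of a group $A$ is the edge or path directly above its node, and $\ell(A)$ is the number of edges in the stem.

Fix $\rho$. Consider a branch with point set $C$, and let $K=X\setminus C$. Given a group $A\subseteq C$, label $A$ with 1 and $C\setminus A$ with 0. In a sequence of distinct points of $C$, a point is a *safe mistake for $A$* if its nearest predecessor has the other label and is nearer to it than all points of $K$. Queries in other branches cannot prevent a safe mistake.

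- The branch has *type I* if, for some group $A\subseteq C$, some sequence has at least $D-\lfloor\log\ell(A)\rfloor$ safe mistakes for $A$.
- The branch has *type II* if there is a sequence of $2\tau$ distinct points of $C$, each nearer to some point of $K$ than to all its predecessors.

We shall prove that every branch has one of these types.

### 3.2. Weights and clusters

Fix a branch, and let $K\subseteq U\subseteq X$. A *fan* at $v\in U\cap C$ is a set $Q\subseteq(U\cap C)\setminus\{v\}$ such that every point of $Q$ is nearer to $v$ than to all of $K$, and
$$\rho(x,y)>\min\{\rho(x,v),\rho(y,v)\}\quad\text{for all distinct }x,y\in Q.$$
If we query $v$ and then $Q$ in order of decreasing distance from $v$, every point of $Q$ has source $v$. Subsets of fans are fans.

Let $d(v)$ be the largest size of a fan at $v$ in $U$. The *weight* of $v$ is $w(v)=2^{-d(v)}$, and the weight of a set is the sum over its points. Weights are recomputed whenever points of $C$ are deleted from $U$.

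A set $Y\subseteq U\cap C$ is *isolated* if $\rho(y,y')<\rho(y,z)$ for all $y,y'\in Y$ and $z\in U\setminus Y$. We define *clusters* recursively. A single point of $U\cap C$ is a cluster. The union of two disjoint clusters of equal weight is a cluster if it is isolated. Thus a cluster comes with a binary tree of subclusters, which includes the cluster itself, and all their weights are powers of two. To *collapse* a cluster $Y$ to $v\in Y$ is to delete $Y\setminus\{v\}$.

**Lemma 1.**

(a) *Deletions never lower the weight of a remaining point. If the nearest neighbor of $x\in U\cap C$ in $U$ is $v\in C$, then deleting $x$ at least doubles $w(v)$.*

(b) *A fan at $v$ has at most one point in each cluster avoiding $v$.*

(c) *After a cluster $Y$ is collapsed to $v$, the weight of $v$ equals the old weight of $Y$.*

(d) *Let a cluster $Y$ be labelled with 0 and 1, and choose a label that occurs in it. Some sequence of distinct points of $Y$ starts with this label and causes one mistake for each subcluster carrying both labels. These mistakes are safe, and they persist when points of $U\setminus Y$ are queried before or in between.*

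**Proof:** (a) Deletions create no new fans. In the second claim, $x$ can be added to any fan at $v$ in $U\setminus\{x\}$.

(b) Two points of such a cluster are nearer to each other than either is to $v$.

(c) Let $v$ have depth $p$ in the tree of $Y$. Then $w(Y)=2^pw(v)$, and $Y\setminus\{v\}$ is the union of the $p$ siblings of the proper subclusters containing $v$. By (b), collapsing lowers $d(v)$ by at most $p$.

Conversely, take a fan at $v$ that avoids $Y$, and add one point from each sibling, from the top down. Each new point shares with $v$ an isolated set that excludes $K$ and all points already in the fan. So the result is a fan, and $d(v)$ falls by exactly $p$.

(d) If $Y$ carries one label, take any one point. Otherwise its two halves can be named $Y_1,Y_2$ so that $Y_1$ contains the chosen label and $Y_2$ contains the other. Take their sequences for these labels, by induction. Query the first point of $Y_1$, then the first point of $Y_2$, which is a mistake, and then the rest of both sequences. By isolation, once a cluster contains a query, all later queries in it have their sources in it, nearer than all of $K$. ∎

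The next lemma says that clusters pair up exactly, unless a small deletion gains weight or exposes an outside neighbor.

**Lemma 2.** *Let $S\subseteq P\subseteq C$ and $U=S\cup(X\setminus P)$, and let $\omega$ be a power of two. Suppose that $S$ is partitioned into clusters of weight $\omega$, called small, and single points of larger weight. Then one of the following holds.*

(i) *The small clusters can be matched in pairs whose unions are clusters.*

(ii) *We can delete points of total weight at most $4\omega$ from $S$ so that $w(S)$ rises by at least $\omega$.*

(iii) *We can delete points of total weight at most $4\omega$ from $S$ so that $w(S)$ falls by at most $\omega$, and some deleted point, the witness, is nearer to a point of $X\setminus P$ than to all remaining points of $S$.*

*In (ii) and (iii), the deleted weight is measured before the deletion.*

**Proof:** Assume that (ii) and (iii) fail. Suppose that we collapse at most four small clusters, and call their remaining points *survivors*. By Lemma 1(a,c), each survivor has weight at least $\omega$, and no other remaining point has lost weight. Two facts follow.

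(A) *The nearest neighbor of a survivor $x$ lies in a small cluster.* Otherwise delete $x$ as well. If its neighbor is in $X\setminus P$, we obtain (iii). If its neighbor is one of the larger single points, its weight was at least $2\omega$ and doubles, so we obtain (ii).

(B) *No survivor is the nearest neighbor of two other survivors.* Otherwise delete those two. Three clusters of total weight $3\omega$ are then replaced by a point of weight at least $4\omega$, which gives (ii).

Write $[y]$ for the small cluster containing $y$. For $y,z$ in different small clusters, write $y\to z$ if $z$ is the nearest neighbor of $y$ after $[y]$ is collapsed to $y$ and $[z]$ to $z$. Equivalently, $y$ is nearer to $z$ than to all points of $U\setminus([y]\cup[z])$. Write $y\Rightarrow z$ if $z$ can be made the nearest neighbor of $y$ by these two collapses and the collapse of at most one more small cluster.

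We claim that $y\Rightarrow z$ implies $z\to y$. Take a counterexample with $\rho(y,z)$ smallest, and collapse $[y]$ to $y$ and $[z]$ to $z$. By (A), the nearest neighbor $x$ of $z$ lies in a third small cluster. Then $z\Rightarrow x$ and $\rho(z,x)<\rho(y,z)$, so $x\to z$ by minimality. Collapse $[x]$ to $x$. Now $x$ and $z$ are each other's nearest neighbors.

If $y\Rightarrow z$ uses an extra cluster other than $[x]$, perform that collapse too. In every case the nearest neighbor of $y$ is now $z$ or $x$, contradicting (B). This proves the claim. In particular, $\to$ is symmetric.

Next, $z\to y$ implies $z\to y'$ for every $y'\in[y]$. If not, collapse $[y]$ to $y'$ and $[z]$ to $z$. By (A), the nearest neighbor $x$ of $z$ lies in a third small cluster. So $z\Rightarrow x$, hence $x\to z$, hence $z\to x$. This gives $\rho(z,x)<\rho(z,y)$, contradicting $z\to y$.

Finally, take a point $y$ of a small cluster $Y$, and let $z$ be its nearest point in $U\setminus Y$. By (A), $z$ lies in a small cluster $Z$, and $y\to z$. The two properties just proved give $y'\to z'$ and $z'\to y'$ for all $y'\in Y$ and $z'\in Z$. Thus $Y\cup Z$ is isolated. Any small cluster whose union with $Y$ is a larger isolated set must contain $z$. So partners are unique, and (i) holds. ∎

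### 3.3. Forcing the mistakes

**Lemma 3.** *Every branch has type I or type II.*

**Proof:** Suppose that a branch has neither type. Let $q_j=D-js$. We prove the following statement by induction on $j=0,\dots,h$.

$(\ast)$ *Every group $A$ of height $j$ has a subset $S_A$ such that, in $U=S_A\cup(X\setminus A)$, each point of $S_A$ has weight at least $2^{-q_j}$, and $w(S_A)\ge r2^{-q_j}$.*

A fan at $v$ gives safe mistakes for the group $\{v\}$, so every fan has fewer than $D$ points. Hence $S_A=A$ works for $j=0$.

Now let $P$ be a group of height $j+1$, and call its $b$ groups of height $j$ its *children*. We measure weights in units of $2^{-q_j}$. Let $S$ be the union of the sets $S_A$ over the children, and work in $U=S\cup(X\setminus P)$. By Lemma 1(a), every point of $S$ has weight at least 1, and each child contributes weight at least $r$.

*Building a hierarchy.* Apply Lemma 2 with $\omega=1$ and the partition into single points. As long as (i) holds, merge the pairs and double $\omega$, stopping when $\omega=2^s$. If (i) fails before that, perform a deletion of kind (ii) or (iii), and start again from $\omega=1$. Since each deletion shrinks $S$, the process ends. At the end, $S$ is partitioned into *top clusters*, each of which has weight exactly $2^s$ or is a single point of larger weight.

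There are at most $g$ deletions of kind (iii). To see this, list their witnesses in reverse order of deletion. Each is nearer to its nearest point of $X\setminus P$ than to all its predecessors in the list. Fewer than $2\tau$ witnesses have that nearest point in $K$, since the branch is not of type II. The others, queried in this order after all of $C\setminus P$, are safe mistakes for $P$, so there are fewer than $D$ of them. The bound follows from (1).

Let $W$ be the final weight of $S$. If $W\ge r2^s$, collapsing every top cluster gives $(\ast)$ for $P$, by Lemma 1(a,c). So assume that $W<r2^s$. We show that the branch then has type I.

*Most children keep nearly their weight.* Let $W_A$ be the final weight of $S\cap A$, which is an integer. We have
$$\sum_A(W_A-r)=W-br<g2^s .$$
The values of $\omega$ sum to at most $g2^s$ over the deletions of kind (iii). Since the initial weight was at least $br$, they sum to at most $2g2^s$ over the deletions of kind (ii). The total deleted weight is therefore at most $12g2^s$.

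A child loses weight only through its own deleted points, so $\sum_A\max\{0,r-W_A\}\le12g2^s$. Consequently
$$\sum_A|W_A-r|\le25g2^s\le50gb\le Rb/t .$$
All but at most $b/t$ children thus satisfy $2^s-2R<W_A<2^s$. For these children, $W_A$ has at least $t-1$ ones in its binary expansion.

*Some child splits many clusters.* Call a subcluster of a top cluster *pure* if it lies in one child, and *mixed* otherwise. The weights of the maximal pure subclusters in $A$ are powers of two that sum to $W_A$. Their number is at least the number of ones in $W_A$. So there are at least $(b-b/t)(t-1)\ge b(t-2)$ maximal pure subclusters in all.

There are at most $W/2^s<b$ top clusters. In each of them, the mixed subclusters number one fewer than the maximal pure ones. Hence at least $b(t-3)$ subclusters are mixed, and at least $b(t-4)$ of these are not top clusters.

Say that $A$ *splits* a cluster if the cluster meets both $A$ and its complement. Let $\sigma_A$ count the non-top subclusters split by $A$, and let $\pi_A$ count the top clusters contained in $A$. Every mixed subcluster is split by at least two children, and $\sum_A\pi_A\le b$. By averaging, some child $A$ has
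$$\sigma_A-\pi_A\ge2t-9 .$$

*The query sequence.* Let $\nu$ be the number of top clusters split by this child. Since $\sigma_A>0$, we have $\nu\ge1$. For each of them, take the sequence from Lemma 1(d) that starts in $A$. Let $Y$ be one of these clusters, and let $v$ be the first point of its sequence.

The unscaled weight of $Y$ is $2^{s-q_j}$. By Lemma 1(c), there is a fan at $v$ with $q_j-s$ points, all outside $Y$. Remove from it the points in top clusters that meet $A$. By Lemma 1(b), at most $\pi_A+\nu$ points are removed. The remaining ones lie outside $A$.

Query $v$, then the remaining fan, and then the rest of the $\nu$ sequences. The number of safe mistakes for $A$ is at least
$$(q_j-s-\pi_A-\nu)+(\sigma_A+\nu)\ge D-(j+1)s+2t-9 .$$
The stem of $A$ satisfies
$$\lfloor\log\ell(A)\rfloor\ge\log r+j\log b-\log h-1\ge(j+1)s-\gamma-\log h-2 .$$
By (1), these two quantities add up to at least $D$. So the branch has type I, a contradiction. This proves $(\ast)$.

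*The weight at the root.* We return to unscaled weights. Let $S$ be the union of the sets $S_A$ over the $a$ groups of height $h$, and let $U=S\cup K$. By $(\ast)$, Lemma 1(a), and (1),
$$w(S)\ge ar2^{hs-D}=N2^{\gamma-D}\ge2^{\gamma-\tau}\ge2\tau .$$
Repeatedly delete a point of least weight until $S$ is empty. If its nearest neighbor is in $S$, the total weight does not fall, by Lemma 1(a). If its nearest neighbor is in $K$, the total falls by at most 1. The second case must therefore occur at least $2\tau$ times. Those points, in reverse order of deletion, show that the branch has type II, a contradiction. ∎

**Proof of Theorem 2:** Consider a path of $\ell$ edges whose ends have different labels and whose inner nodes have degree two and have not been queried. Nature can force $\lfloor\log\ell\rfloor$ mistakes on it with a single cut edge. It queries the node that halves the range of possible positions of that edge, contradicts the prediction, and repeats. Since the algorithm is deterministic, this defines a fixed labelling and query sequence.

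Suppose first that $k$ branches have type I. In each, take the group $A$ from the definition, and give label 1 to the subtree below its stem. All other nodes get label 0, apart from the inner nodes of these stems. Run the $k$ sequences one after another. Every safe mistake remains a mistake. Then search the $k$ stems as above. Each branch contributes one cut edge and at least $D$ mistakes.

Otherwise, by Lemma 3, some $2k$ branches have type II. Choose $k$ of these uniformly at random and give them label 1. All other nodes get label 0, apart from the inner nodes of the paths joining the chosen branches to the hub. Query all points of the unchosen branches, and then the type II sequences of the chosen ones.

Let $x$ belong to one of these sequences, and let $z$ be its nearest point outside its own branch. Given that the branch of $x$ is chosen, the branch of $z$ is unchosen with probability at least $1/2$. In that event $z$ is the source of $x$, and $x$ is a mistake. Some choice of branches therefore gives at least $k\tau$ mistakes. Searching the $k$ paths to the hub gives $k\lfloor\log N\rfloor$ more, again with exactly $k$ cut edges.

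In both cases there are at least $kD$ mistakes. ∎

Theorems 1 and 2 together show that, as $m\to\infty$, the best bound for all connected graphs that a fixed embedding followed by 1-NN can give is
$$k\log m+(1+o(1))\,k\log\log m .$$
For comparison, a tree has at most $2\sum_{i\le k}\binom{n-1}{i}\le2(em)^k$ binary labellings with at most $k$ cut edges. Given $k$, the Halving algorithm [2] thus makes at most $k\log m+k\log e+1$ mistakes on the instances of Theorem 2. We have not determined the third-order term for 1-NN.
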